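# Optimal Moore-Machine Filters for Timed Pattern Matching, with Tight Memory Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *filter* shortens a log before pattern matching by masking events, and it must decide each event within a buffer of $N$ events. Waga and Hasuo built a finite-state filter for every timed automaton and proved it sound. Their timed theorem does not say which events get masked. We construct finite-state filters that are sound and *optimal*: on every input, they mask everything masked by any sound filter with the same buffer size and the same timing information. When our filter receives the tick counts of a digital clock, it is also *$\varepsilon$-precise*: it passes only events that could still belong to a match after moving timestamps by at most $\varepsilon$. For a fixed pattern with $c$ clocks this takes $O(N+\varepsilon^{-c})$ bits, measured as the logarithm of the number of reachable states. For patterns whose matches have bounded duration it takes $O(N+\varepsilon^{-1})$ bits. Both bounds are tight in the worst case, even for deterministic patterns and for filters that read exact timestamps. We also give a one-clock pattern for which no sound finite-state filter that reads only letters and dwell times is $\varepsilon$-precise, for any $\varepsilon$.

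## I. Introduction

### A. Monitoring and Filtering

Timed pattern matching locates the segments of a time-stamped log that satisfy a real-time specification [3], [4]. In an embedded system, the log often has to cross a narrow channel before it reaches the matcher. Waga and Hasuo [1] proposed to put a Moore machine in front of the channel. Each event waits in a buffer of size $N$, and the machine decides whether to pass it or mask it.

Their main result [1, Thm. IV.8] gives, for every timed automaton (TA) and every $N$, a finite-state filter that is *sound*: it masks no event of a match. As they point out, a filter that passes everything is also sound. They prove results about precision for untimed patterns, and evaluate the timed filter by experiment. In one benchmark only 0.34% of the passed events belong to matches, which they attribute mainly to the approximate determinization in the construction.

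### B. Precision and Memory

We ask how much a finite-state filter can mask, and how much memory it needs to do so. Two losses are unavoidable. An event must be passed if a continuation of the log could put it in a match. It must also be passed if it lies in a match of another log that the filter's clock cannot tell from the actual one. Our filters suffer only these two losses.

Suppose the pattern has $c$ clocks and the filter's clock ticks $r$ times per time unit. Running a separate subset construction for each buffered event would cost on the order of $N\cdot r^c$ bits. We show that, given the tick counts, $O(N+r^c)$ bits suffice.

### C. Contribution

The results below apply to the class of TAs used in [1], which have no diagonal guards or silent transitions. Asymptotic constants depend on the pattern.

- **Optimality.** For every TA we construct a sound finite-state filter that is pointwise best among all sound filters with the same buffer size and timing information, including infinite-state ones (Thm. IV.6). One instance works in the machine model of [1] and masks at least what the filter of [1] masks (Cor. IV.7).
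- **Soundness for real intervals.** The theorem of [1] concerns matches that begin at the timestamp of the preceding event. Ours also covers matches with arbitrary real endpoints.
- **Precision.** With tick counts, the filter is $\varepsilon$-precise for any chosen $\varepsilon>0$. In the finite-state dwell-time model of [1], no such guarantee is possible in general (Prop. V.1).
- **Tight memory bounds.** The worst-case memory for $\varepsilon$-precise filtering is $\Theta(N+\varepsilon^{-c})$ bits. It is $\Theta(N+\varepsilon^{-1})$ bits for patterns whose matches have bounded duration (Thm. IV.6, Thm. V.2).

The construction combines known ideas: regions [2], optimal monitoring with a digital clock [6], and keeping only the oldest run in each automaton state (cf. [9]). The main technical work is in the memory bounds.

### D. Organization

§II fixes notation. §III constructs optimal untimed filters, and §IV reduces the timed problem to them without loss. §V gives the lower bounds, and §VI discusses related work. The longer proofs are in the appendix.

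## II. Preliminaries

We write $[i,j]$ for an interval of integers and $\{p\}=p-\lfloor p\rfloor$ for the fractional part of a real $p$. For an alphabet $\Gamma$, possibly infinite, let $\Gamma_\bot=\Gamma\cup\{\bot\}$ with $\bot$ fresh. A word $u=u_1\dots u_n$ is *padded* by setting $u_k=\bot$ for $k>n$. Its padded prefix $u_1\dots u_m$ is written $u^{\le m}$.

A *Moore machine* has an initial state, a transition function $\Delta$, and an output function $\Lambda$ on states. We allow infinitely many states unless we say *finite-state*. Its *memory* is the base-2 logarithm of the number of reachable states.

A *filter with buffer size* $N\ge1$ is a Moore machine with input alphabet $\Gamma_\bot$ and outputs $\mathsf{pass}$ and $\mathsf{mask}$. Its verdict on position $k\in[1,n]$ of $u$ is the output of the state reached on $u^{\le k+N-1}$. This is the timing used in [1]. As in the timed construction there, the events themselves wait in a queue outside the machine.

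A *timed word* is a sequence $w=(a_1,\tau_1)\dots(a_n,\tau_n)$ of *events* over a finite alphabet $\Sigma$, with $0<\tau_1<\dots<\tau_n$. We set $\tau_0=0$ and $\tau_{n+1}=\infty$. The *dwell time* of event $k$ is $\tau_k-\tau_{k-1}$.

A TA $\mathcal A$ has a finite set $S$ of locations, an initial location $s_0$, accepting locations $S_F$, a set $C$ of $c\ge1$ clocks, and finitely many transitions. A transition carries a letter, a guard, and a set of clocks to reset. A guard is a conjunction of comparisons of single clocks with integers in $[0,M]$, where $M\ge1$. The language $L(\mathcal A)$ is defined as usual [2].

## III. Optimal Filtering I: Untimed

### A. Problem Formulation

The timed case will need automata whose acceptance can depend on the letter following a match. We allow this from the start.

**Definition III.1 (matcher).** A *matcher* over $\Gamma$ is a tuple $\mathcal B=(Q,I,T,F)$, where $Q$ is finite and
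$$I\subseteq\Gamma\times Q,\qquad T\subseteq Q\times\Gamma\times Q,\qquad F\subseteq Q\times\Gamma_\bot .$$
Let $u=u_1\dots u_n$ and $1\le i\le m\le n$. A *thread from $i$ at $m$* is a sequence $q_i,\dots,q_m$ with $(u_i,q_i)\in I$ and $(q_{l-1},u_l,q_l)\in T$ for $i<l\le m$. Its *length* is $m-i+1$.

The interval $[i,j]$ is a *match* if some thread from $i$ at $j$ satisfies $(q_j,u_{j+1})\in F$. A position is *covered* if it lies in a match.

An NFA with states $S$ and transitions $E$ gives the matcher with $Q=S$, $I=\{(a,s)\mid(s_0,a,s)\in E\}$, $T=E$ and $F=S_F\times\Sigma_\bot$. Its matches are the occurrences of nonempty words of the NFA's language.

A state is *live* if some $T$-path, possibly empty, leads from it to a state occurring in $F$. Deleting the other states changes no match, and we assume this has been done.

**Definition III.2.** A filter is *sound* if it passes every covered position, and *complete* if it passes only covered positions. It is *optimal* if it is sound and, on every input, passes only positions that every sound filter with the same buffer size passes.

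### B. Construction of the Filter $\mathcal M_{\mathcal B,N}$

**Definition III.3.** The states of $\mathcal M_{\mathcal B,N}$ are the pairs $(g,K)$ with $g\colon Q\to[0,N]$ and $K\subseteq[2,N]$. Initially $g=0$ and $K=\emptyset$. With the convention $\max\emptyset=0$, the successor $(g',K')$ under $\gamma\in\Gamma_\bot$ is given by
$$
\begin{aligned}
g'(q')&=\max\Bigl(\{1\mid(\gamma,q')\in I\}\cup\{\min(g(q)+1,N)\mid g(q)>0,\ (q,\gamma,q')\in T\}\Bigr),\\
\psi&=\max\{g(q)\mid(q,\gamma)\in F\},\\
K'&=\{\alpha+1\mid \alpha\in K\cup[1,\psi],\ \alpha<N\}.
\end{aligned}
$$
The output of $(g,K)$ is $\mathsf{pass}$ if and only if $N\in K$ or $g(q)=N$ for some $q$.

Two threads in the same state have the same future, and the older one covers more. So $g$ records only the length of the oldest, capped at $N$. The set $K$ records which buffered positions lie in finished matches. An unfinished thread forces only the position that is leaving the buffer to be passed.

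**Example III.4.** Take the pattern $\mathtt{aa^*b}$ and the input $(\mathtt a^N\mathtt e)^l$. The untimed filter of [1] passes every $\mathtt a$, because it passes the whole buffer when a counter reaches $N$. The filter $\mathcal M_{\mathcal B,N}$ passes only the first $\mathtt a$ of each block.

### C. Properties of $\mathcal M_{\mathcal B,N}$

**Lemma III.5.** $\mathcal M_{\mathcal B,N}$ passes position $k$ of $u$ if and only if $k$ is covered in some word $v$ with $v^{\le k+N-1}=u^{\le k+N-1}$.

**Theorem III.6 (optimality).** $\mathcal M_{\mathcal B,N}$ is optimal and has $2^{N-1}(N+1)^{|Q|}$ states.

*Proof.* Taking $v=u$ in Lemma III.5 gives soundness. Suppose $k$ is passed on $u$, and let $v$ be given by the lemma. Any sound filter passes $k$ on $v$. It reaches the same state on $u^{\le k+N-1}$, so it passes $k$ on $u$. The state count is immediate. ∎

The factor $(N+1)^{|Q|}$ replaces the bound $O(2^{N|Q|})$ for the non-buffer part in [1, Prop. III.5]. The next corollary extends [1, Thms. III.8 and III.9], which assume, respectively, a finite language and that one buffer size divides the other.

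**Corollary III.7 (monotonicity and completeness).**

1. If $N\le N'$, then $\mathcal M_{\mathcal B,N'}$ masks every position that $\mathcal M_{\mathcal B,N}$ masks.
2. A sound and complete filter exists for some buffer size if and only if $\mathcal M_{\mathcal B,2^{|Q|}}$ is complete.

## IV. Optimal Filtering II: Timed

### A. Problem Formulation

**Definition IV.1 (matches).** Let $w$ be a timed word and $1\le i\le j\le n$. Write $w(i,j)-t$ for $(a_i,\tau_i-t)\dots(a_j,\tau_j-t)$. We consider two conventions.

- *Anchored:* $[i,j]$ is a match if $w(i,j)-\tau_{i-1}\in L(\mathcal A)$.
- *Floating:* $\mathcal A$ has an extra terminal letter $\triangleleft$. The interval $[i,j]$ is a match if there are reals $t,t'$ with $\tau_{i-1}\le t<\tau_i$ and $\tau_j<t'\le\tau_{j+1}$ such that $w(i,j)-t$ followed by $(\triangleleft,t'-t)$ is in $L(\mathcal A)$.

An event is *covered* if it lies in a match. The TA has *bounded span* if there is an integer $D$ with $\tau_j-\tau_i\le D$ for every match $[i,j]$ in every timed word.

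The anchored convention is that of [1, Thm. IV.8]. The floating one is that of the timed pattern matching problem [1, Def. IV.3]. All statements hold under either convention unless one is named.

Under the floating convention, replacing uncovered letters by $\bot$ while keeping their timestamps preserves the set of matching intervals $(t,t')$ exactly. Indeed, a segment containing such an event is rejected both before and after the replacement, and every other segment is unchanged.

We next specify what a filter learns about time. For reals $p\le p'$ let
$$\mathrm{obs}(p,p')=\bigl(\lfloor p'\rfloor-\lfloor p\rfloor,\ \mathrm{sgn}(\{p'\}-\{p\})\bigr).$$
If $\mathrm{obs}(p,p')=(d,\sigma)$, then for every integer $z$,
$$\mathrm{sgn}(p'-p-z)=\mathrm{sgn}(2d+\sigma-2z).\tag{1}$$
From now on, $\Gamma$ is the set of triples $(a,d,\sigma)\in\Sigma\times\mathbb Z_{\ge0}\times\{-1,0,1\}$ with $2d+\sigma>0$.

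**Definition IV.2 (sensors).** Fix an integer *resolution* $r\ge1$. For a timed word $w$ and a *phase* $\theta\in[0,1)$, put $p_k=\theta+r\tau_k$. The *observation* of event $k$ is $\gamma_k=(a_k,\mathrm{obs}(p_{k-1},p_k))\in\Gamma$.

A *sensor* is any function $h$ on $\Gamma$, and $h(\gamma_k)$ is the *reading* of event $k$. An *$h$-filter* is a filter whose input is the word of readings. It is *sound* if it passes every covered event for all $w$ and $\theta$. It is *optimal* if it is sound and, for all $w$ and $\theta$, passes only events passed by every sound $h$-filter with the same $N$ and $r$.

Three sensors are of particular interest.

- The *tick sensor* returns $(a,d)$. Here $d$ counts the ticks since the previous event of a free-running clock with period $1/r$.
- The *dwell sensor* returns $(a,2d+\sigma)$. By (1), this says exactly how the dwell time compares with the multiples of $1/r$. It does not depend on $\theta$.
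- The *full sensor* returns $(a,d,\sigma)$, which is both of these together.

Optimality is relative to a sensor. The following notion is not.

**Definition IV.3 (precision).** Let $\varepsilon\ge0$. A filter with buffer size $N$ is *$\varepsilon$-precise* if the following holds whenever it passes event $k$ of $w$. There is a timed word $v$ in which $k$ is covered, such that $v^{\le k+N-1}$ arises from $w^{\le k+N-1}$ by moving each timestamp by at most $\varepsilon$. We call $v$ a *witness*.

A sound $0$-precise filter passes only what the buffer size forces it to pass, even given exact timestamps and unlimited memory.

### B. An Exact Abstraction of TA

We measure time in ticks and use the set of *instants* $\mathbb P=\mathbb R\setminus\mathbb Z$. Leaving out the integers ensures that any sequence of instants can be extended, in both directions, with any observations.

A *configuration* is a triple $\xi=(s,p,\rho)$. Here $s\in S$, the current instant is $p\in\mathbb P$, and $\rho\colon C\to\mathbb P$ gives the last reset instant $\rho(x)\le p$ of each clock. Let $\iota_t=(s_0,t,x\mapsto t)$.

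For an instant $p'>p$, write $\xi\xrightarrow{a,p'}(s',p',\rho')$ if $\mathcal A$ has an $a$-transition from $s$ to $s'$ whose guard holds for the valuation $x\mapsto(p'-\rho(x))/r$, and $\rho'$ arises from $\rho$ by sending the reset clocks to $p'$.

Let $H=Mr+1$. The *region* $[\xi]$ consists of:

- the location $s$;
- the counters $e_x=\min(\lfloor p\rfloor-\lfloor\rho(x)\rfloor,H)$ for $x\in C$;
- the order, with ties, of the $c+1$ numbers $\{p\}$ and $\{\rho(x)\}$.

If $e_x=H$, then clock $x$ exceeds $M$. The set $Q$ of regions satisfies
$$|Q|\le|S|\,(Mr+2)^c\,(c+1)^{c+1}=O(r^c).$$

We say that $\xi=(s,p,\rho)$ *stops before* $\gamma\in\Gamma_\bot$ in the following situation. In the anchored convention, the condition is just $s\in S_F$. In the floating convention, there must be a move $\xi\xrightarrow{\triangleleft,t'}\xi'$ into an accepting location. If $\gamma=(a,d,\sigma)\ne\bot$, there must also be an instant $p^+\ge t'$ with $\mathrm{obs}(p,p^+)=(d,\sigma)$.

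**Definition IV.4 (the matcher $\mathcal B_h$).** The matcher $\mathcal B$ over $\Gamma$ has the regions as states. Its relations consist of the following tuples.

- $\bigl((a,\mathrm{obs}(p^-,p)),[\xi]\bigr)\in I$ whenever $p^-\le t<p$ are instants and $\iota_t\xrightarrow{a,p}\xi$. In the anchored convention we require $t=p^-$.
- $\bigl([\xi],(a,\mathrm{obs}(p,p')),[\xi']\bigr)\in T$ whenever $\xi=(s,p,\rho)\xrightarrow{a,p'}\xi'$.
- $([\xi],\gamma)\in F$ whenever $\xi$ stops before $\gamma$.

The matcher $\mathcal B_h$ over $h(\Gamma)$ arises by replacing each label $\gamma\ne\bot$ with $h(\gamma)$ and deleting the states that are not live.

**Lemma IV.5 (exactness).** Let $u$ be a word over $h(\Gamma)$. Then $[i,j]$ is a match of $\mathcal B_h$ in $u$ if and only if it is a match of $\mathcal A$ in some timed word that has readings $u$ for some phase.

The relations of $\mathcal B$ are computable and depend on $d$ only through $\min(d,H+1)$ (Appendix C). So for the three sensors above, the filter below has a computable finite transition table.

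### C. Construction and Properties of Our Filter

Define $\mathcal M^h_{\mathcal A,N,r}=\mathcal M_{\mathcal B_h,N}$.

**Theorem IV.6 (main theorem).** Let $\mathcal A$ be a TA with $c\ge1$ clocks, and let $N,r\ge1$. For every sensor $h$:

1. $\mathcal M^h_{\mathcal A,N,r}$ is a sound and optimal $h$-filter.
2. It has at most $2^{N-1}(N+1)^{|Q|}$ states.

If $h$ is the tick sensor or the full sensor, then moreover:

3. It is $(2/r)$-precise.
4. Its memory is $O(N+r^c)$.
5. If $\mathcal A$ has bounded span, its memory is $O(N+r)$.

The implied constants depend only on $\mathcal A$.

Item 2 alone gives memory $N+O(r^c\log(N+1))$. Storing the tick counts of the buffered events would instead cost about $N\log r$ bits. Item 4 avoids both logarithms. The reason is that the buffered tick counts affect the state only through the way a fixed number of sorted sequences interleave, and an interleaving takes a constant number of bits per entry.

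**Corollary IV.7.**

1. In the anchored convention, with the dwell or full sensor and any $r$, the filter $\mathcal M^h_{\mathcal A,N,r}$ masks every event masked by the filter of [1, Def. IV.7] with buffer size $N$.
2. With the dwell or full sensor, it is $0$-precise on words whose timestamps are multiples of $1/r$.
3. For every sensor, increasing $N$ never turns a masked event into a passed one.
4. For every sensor, if all matches have fewer than $N$ events, then each passed event is covered in a timed word with the same entire word of readings.

*Proof.* (1) The filter of [1] uses dwell times only through comparisons with integers, and both sensors determine these comparisons. So it is an $h$-filter. It is sound by [1, Thm. IV.8], and optimality applies.

(2) On such words $\sigma=0$ throughout, so each prefix of the readings determines its timestamps. Apply Lemmas III.5 and IV.5.

(3) This is Cor. III.7(1).

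(4) By Lemma IV.5, the matches of $\mathcal B_h$ also have fewer than $N$ positions. The match given by Lemma III.5 therefore ends before $k+N-1$, so it is a match in the actual word of readings. Apply Lemma IV.5 again. ∎

**Example IV.8.** Let the anchored pattern be $\mathtt{abb}$, with less than one time unit between its first and last events. Let the input be $(\mathtt{abb})^l$ with every dwell time equal to $0.9$. Comparisons with integers do not distinguish it from the word with dwell times $0.1$, so the filter of [1] passes every event, whatever $N$ is. With the dwell sensor, $r=2$ and $N=3$, our filter learns that each dwell time exceeds $1/2$ and masks every event.

## V. Lower Bounds

The machines of [1] read letters and dwell times. That input is not enough for a general guarantee of precision, however finely it is read.

**Proposition V.1.** There is a deterministic one-clock TA with the following property. For all $N$ and $\varepsilon$, no finite-state filter that reads only the pairs $(a_k,\tau_k-\tau_{k-1})$ is both sound and $\varepsilon$-precise.

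*Proof.* The pattern is $\mathtt a\,\mathtt o^*\,\mathtt b$, with at most one time unit from $\mathtt a$ to $\mathtt b$. In the floating convention, append an unguarded $\triangleleft$.

Suppose a sound filter has $V$ states, and give every event the dwell time $1/(V+1)$. The filter reaches the same state on $\mathtt{ao}^j$ and $\mathtt{ao}^{j'}$ for some $0\le j<j'\le V$. It passes the last event of $\mathtt{ao}^j\mathtt b$, since that word is a match. Hence it passes the last event of $\mathtt{ao}^{j+l(j'-j)}\mathtt b$ for every $l\ge0$. For large $l$, this event comes more than $1+2\varepsilon$ after $\mathtt a$, so it has no witness. ∎

For the memory bounds, we let the filter read *exact timestamps*: its $k$-th input is $(a_k,\tau_{k-1},\tau_k)$, and its transition function is arbitrary. Every $h$-filter gives such a filter by fixing $\theta=0$.

**Theorem V.2 (lower bounds).** For every $c\ge1$ there is a deterministic TA $\mathcal A_c$ with $c$ clocks and $M=1$ that has the following property. Let $b\ge1$ be an integer, $R=cb$, $U=b^c$, and $0\le\varepsilon<1/(2R)$. Consider any sound, $\varepsilon$-precise filter for $\mathcal A_c$ with buffer size $N$ that reads exact timestamps.

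1. It has at least $\max(2^N,2^U)$ reachable states.
2. If $P:=\lfloor N/R\rfloor-2\ge U$, it has at least $2^{N-cU}\,P(P-1)\cdots(P-U+1)$ reachable states.

There is also a deterministic one-clock TA $\mathcal A'$ of bounded span with the following property.

3. For every integer $R\ge1$ and $0\le\varepsilon<1/(2R)$, every such filter for $\mathcal A'$ has at least $\max(2^N,2^R)$ reachable states.

**Corollary V.3.** For all $N\ge1$ and $0<\varepsilon\le1/(3c)$, the least memory of a sound, $\varepsilon$-precise filter reading exact timestamps is $\Theta(N+\varepsilon^{-c})$ for $\mathcal A_c$ and $\Theta(N+\varepsilon^{-1})$ for $\mathcal A'$. Filters using the tick sensor attain both orders.

*Proof.* Use Thm. IV.6 with $r=\lceil2/\varepsilon\rceil$, and Thm. V.2 with $b=\lfloor1/(3c\varepsilon)\rfloor$ and $R=cb$. ∎

For fixed $\varepsilon$ and growing $N$, Thm. V.2(2) gives $\Omega(2^NN^U)$ states with $U=\Theta(\varepsilon^{-c})$. So the polynomial factor in Thm. IV.6(2) is necessary too, and its degree has the right order.

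## VI. Related Work

The filtering problem, the use of Moore machines, and the buffer of verdicts come from Waga and Hasuo [1]. Their timed filter uses the approximate determinization of Krichen and Tripakis [5]. Bertrand et al. [7] give a more precise, game-based approximation. We determinize only after passing to an untimed abstraction that is exact for the chosen sensor.

The closest work on optimality is by Altisen, Cassez and Tripakis [6]. They synthesize sound monitors that are as precise as possible for a TA specification and a given digital clock. Digital-clock tests also appear in [5]. Our notion of optimality and the abstraction in §IV-B adapt this approach, using a variant of Alur–Dill regions [2]. A filter differs from such a monitor in owing a delayed verdict on every event, with respect to all overlapping matches. We are not aware of earlier tight bounds on the memory this requires. The TA $\mathcal A'$ is a variant of the classical example in [2] of two events exactly one time unit apart.

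Keeping one preferred run per state is standard in regular-expression matching [9]. Discarding runs that cannot be completed is the anticipation principle of runtime verification [8]. Untimed transducers for locating matches are studied in [10], [11]. Grez et al. [12] and García and Riveros [13] study streaming evaluation of timed specifications with exact timestamps. Their main cost measure is update time, whereas ours is the number of states.

## VII. Conclusions and Future Work

Every TA has a finite-state filter that is optimal for a given buffer size and sensor. With tick counts it reaches any precision $\varepsilon>0$, using memory that is optimal up to a constant factor in the worst case.

We have not implemented the construction. The bound $O(N+r^c)$ counts reachable states, so it describes a tabulated machine. A direct implementation of Def. III.3 uses a shift register and $|Q|$ counters of $\lceil\log_2(N+1)\rceil$ bits each. We leave open whether the smaller encoding admits small update circuits, and whether Thm. IV.6(4) holds for the dwell sensor.

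## Appendix: Omitted Proofs

### A. Proof of Lemma III.5

We claim that the state $(g,K)$ reached on $u^{\le m}$ satisfies the following.

- (a) $g(q)$ is the greatest length of a thread at $m$ ending in $q$, capped at $N$. It is $0$ if there is no such thread.
- (b) For $\alpha\in[1,N]$, we have $\alpha\in K$ if and only if position $m-\alpha+1$ lies in a match $[i,j]$ with $j<m$.

Both hold for $m=0$. Property (a) is preserved because a thread at $m+1$ either starts there or extends a thread at $m$. By (a), for $\alpha\in[1,N]$, position $m-\alpha+1$ lies in a match ending at $m$ exactly when $\alpha\le\psi$, where $\psi$ is computed from $u_{m+1}$. So the update of $K$ preserves (b).

Put $m=k+N-1$. Then $k$ is passed if and only if

$(*)$ $k$ lies in a match ending before $m$, or there is a thread at $m$ from some $i\le k$.

In the first case, take $v=u$. In the second case $m\le n$, and the last state of the thread is live. So $u_1\dots u_m$ extends to a word $v$ in which the thread extends to a match, and this match covers $k$.

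Conversely, let $v^{\le m}=u^{\le m}$ and let $[i,j]\ni k$ be a match in $v$. If $j<m$, it is also a match in $u$. Otherwise its thread, cut off at $m$, is a thread in $u$. In both cases $(*)$ holds. ∎

### B. Proof of Cor. III.7

Item 1 follows from Lemma III.5, because a word $v$ that works for $N'$ also works for $N$.

For item 2, let $N_0=2^{|Q|}$, and suppose that $\mathcal M_{\mathcal B,N_0}$ passes an uncovered position $k$ of $u$. For $l\in[k,n]$, let $X_l$ be the set of last states of threads at $l$ that start at or before $k$. Then $X_{l+1}$ is the image of $X_l$ under $u_{l+1}$. Position $k$ is uncovered exactly when $(X_l\times\{u_{l+1}\})\cap F=\emptyset$ for all $l\in[k,n]$.

By $(*)$, the $N_0$ sets $X_k,\dots,X_{k+N_0-1}$ are nonempty. Hence $X_l=X_{l'}$ for some $l<l'$ in this range. Repeating the factor $u_{l+1}\dots u_{l'}$ creates no new pair of a set and a next letter, so $k$ stays uncovered. It also keeps these sets nonempty for arbitrarily long. By $(*)$, no $\mathcal M_{\mathcal B,N}$ is complete, and by Thm. III.6 no sound filter is complete. The other direction is immediate. ∎

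### C. Proof of Lemma IV.5

**Transfer property.** *Suppose $[\xi_1]=[\xi_2]$. Then every move from $\xi_1$ is matched by a move from $\xi_2$ with the same letter, observation and target region. Moreover, $\xi_1$ and $\xi_2$ stop before the same symbols.*

Write $\xi_l=(s,p_l,\rho_l)$. Choose an increasing bijection $f$ of the real interval $(0,1)$ that sends $\{p_1\}$ to $\{p_2\}$ and each $\{\rho_1(x)\}$ to $\{\rho_2(x)\}$. Define
$$G(p)=\lfloor p\rfloor+\lfloor p_2\rfloor-\lfloor p_1\rfloor+f(\{p\}).$$
This is an increasing bijection of $\mathbb P$ that preserves $\mathrm{obs}$ and sends $p_1$ to $p_2$.

If $e_x<H$, then $G(\rho_1(x))=\rho_2(x)$. If $e_x=H$, these two instants differ by an integer, and both have integer part at most $\lfloor p_2\rfloor-H$. By (1), the same guards hold from $\xi_1$ at $p'$ and from $\xi_2$ at $G(p')$. Taking the same transition then leads to the same region. For stopping, apply $G$ to $t'$ and $p^+$. This proves the property.

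A match $[i,j]$ uses each of the letters $u_i,\dots,u_{j+1}$ once. So it is a match of $\mathcal B_h$ in $u$ exactly when it is a match of $\mathcal B$ in some $h$-preimage of $u$. It therefore suffices to treat $\mathcal B$.

*From $\mathcal A$ to $\mathcal B$.* Let $[i,j]$ be a match in $w$, and fix $\theta$. Consider the finitely many numbers $\theta+r\tau_k$ for $k\in[0,n]$, together with $\theta+rt$ and $\theta+rt'$ in the floating case. A small enough increase of $\theta$ makes them all nonintegers. It changes neither their integer parts nor the order of their fractional parts, so the observations stay the same. The regions along the accepting run now form a thread from $i$ at $j$ that satisfies $F$.

*From $\mathcal B$ to $\mathcal A$.* Take a thread that makes $[i,j]$ a match in $\gamma_1\dots\gamma_n$. Its first step comes from instants $p_{i-1}\le t<p_i$ and a move from $\iota_t$. By the transfer property, we can continue this move to a run through the regions of the thread. The run takes place at instants $p_{i+1}<\dots<p_j$ with the prescribed observations, and its last configuration stops before $\gamma_{j+1}$. In the floating case this supplies $t'$ and, if $j<n$, an instant $p_{j+1}\ge t'$ with the prescribed observation.

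The interval $(0,1)$ has no endpoints. So from any instant there is both a later and an earlier instant realizing any given $(d,\sigma)$ with $2d+\sigma>0$. Extend the sequence in this way to $p_0<\dots<p_n$ with observations $\gamma_1,\dots,\gamma_n$. Translate everything by an integer so that $0<p_0<1$, and put $\theta=p_0$ and $\tau_k=(p_k-p_0)/r$. Then $[i,j]$ is a match of $\mathcal A$ in this timed word. ∎

*Effectiveness.* A label with $d\ge H+1$ can be changed to any other $d\ge H+1$ by moving $p^-$, $p'$ or $p^+$ by an integer. In the anchored case, $t$ moves with $p^-$. In the floating case, first move $t$ or $t'$ by an integer, if necessary, so that its integer part is at distance exactly $H$ from $\lfloor p\rfloor$ rather than farther. These changes affect no guard and no region. Each relation can therefore be computed by enumerating bounded integer parts and orders of fractional parts.

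### D. Proof of Thm. IV.6

**Items 1 and 2.** By Lemma IV.5, an $h$-filter is sound for $\mathcal A$ if and only if it is sound for $\mathcal B_h$. Apply Thm. III.6.

**Item 3.** Suppose event $k$ of $w$ is passed at phase $\theta$. Lemmas III.5 and IV.5 give a timed word $v$ in which $k$ is covered, and a phase $\theta'$, such that the first $k+N-1$ padded readings of $v$ and $w$ agree.

Let $\tau'_l$ be the timestamps of $v$. The readings contain the letters and tick counts, and $\lfloor\theta\rfloor=\lfloor\theta'\rfloor=0$. So $\lfloor\theta+r\tau_l\rfloor=\lfloor\theta'+r\tau'_l\rfloor$ for each event $l$ in this prefix. Hence
$$r\,|\tau_l-\tau'_l|<1+|\theta-\theta'|<2.$$

**Item 4.** There are $2^{N-1}$ choices of $K$, so it suffices to count the reachable functions $g$. Initially, and after $\bot$, we have $g=0$.

Otherwise, suppose $m\ge1$ readings have been consumed. Call the last $L=\min(m,N)$ of them the *window*, and renumber them $1,\dots,L$. Let $X\subseteq Q$ be the set of last states of threads just before the window, with $X=\emptyset$ if $m=L$.

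The *behaviour* of the window consists of $L$ and two sets:

- the pairs $(q,q')$ joined by a $T$-path along the whole window;
- the pairs $(i,q')$ such that a thread from $i$ at $L$ ends in $q'$.

By (a) of Appendix A, $X$ and the behaviour determine $g$. There are at most $2^{|Q|}=2^{O(r^c)}$ sets $X$. It remains to show that there are $2^{O(N+r)}$ behaviours.

*Signatures.* Let $d_1,\dots,d_L$ be the tick counts in the window. Put $z_0=0$ and $z_k=d_1+\dots+d_k$. The *landmarks* are the entries of the following $M+3$ nondecreasing integer sequences:
$$(z_k-\kappa r)_{k\in[0,L]}\ \text{ for each }\kappa\in[0,M],\qquad(z_0-H+e)_{e\in[0,H]},\qquad(z_L-H+e)_{e\in[0,H]}.$$
Add a second copy of each sequence, with every entry increased by $1$. This gives $J=2(M+3)$ sequences, of total length
$$Y=2(M+1)(L+1)+4(H+1)=O(N+r).$$
The *signature* of the window consists of $L$, the letters $a_k$, the signs $\sigma_k$ if the sensor is full, and the order with ties of these $Y$ indexed entries.

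To specify the order, merge the sequences. For each entry of the merged list, record which sequence it came from and whether it equals its predecessor. There are at most $(2J)^Y$ such records. So there are $2^{O(N+r)}$ signatures.

*Equal signatures give equal behaviours.* Take two windows with the same signature. For a landmark $y$ of the first, write $y'$ for the corresponding landmark of the second. Define $\pi\colon\mathbb Z\to\mathbb Z$ as follows.

- If $z$ equals a landmark $y$, put $\pi(z)=y'$.
- If $z$ is below all landmarks, let $\pi(z)$ be an integer below all landmarks of the second window.
- Otherwise, let $y$ be the greatest landmark below $z$, and put $\pi(z)=y'+1$.

This is well defined because ties agree in the two windows. For every integer $z$ and every landmark $\hat y$ we have
$$\mathrm{sgn}(\hat y'-\pi(z))=\mathrm{sgn}(\hat y-z).\tag{2}$$
Only the third case with $\hat y>z$ needs comment. There $y+1\le z<\hat y$, and the signature records this comparison between $y+1$ and $\hat y$. So $y'+1<\hat y'$.

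Now take a path or thread that contributes a pair to the behaviour of the first window. Lift its labels to $\Gamma$. By the transfer property, realize it as a run of configurations at instants $p_k$, translated so that $\lfloor p_k\rfloor=z_k$. For a path, the run starts in a configuration $(s,p_0,\rho)$. For a thread from $i$, it starts in $\iota_t$ with $p_{i-1}\le t<p_i$.

Apply the map $\Phi(p)=\pi(\lfloor p\rfloor)+\{p\}$ to every instant involved. It keeps fractional parts and sends $p_k$ to an instant with integer part $z'_k$.

For any instant $p$ and any $\kappa\in[0,M]$, the sign of $p_k-p-\kappa r$ is determined by the fractional parts and the comparison of $\lfloor p\rfloor$ with the landmark $z_k-\kappa r$. By (2), $\Phi$ preserves this sign. So it preserves the order of the events, the place of $t$ and of the reset instants relative to them, and the truth of every guard.

The image is therefore a run using the same transitions. Its letters and signs are unchanged, and its tick counts are $z'_k-z'_{k-1}$. So its readings are those of the second window.

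The counters of the region at $p_L$ are determined by comparing integer parts with the landmarks $z_L-H,\dots,z_L$. By (2), the last region is unchanged. For a path, the landmarks $z_0-H,\dots,z_0$ show in the same way that the first region is unchanged. The intermediate regions may change, but they are live because the last one is.

Thus the second window has the same pair in its behaviour. By symmetry the behaviours are equal, which proves item 4.

**Item 5.** By the proof of item 4, it suffices to show that only $2^{O(r)}$ sets $X$ occur. Let $X$ be the set of last states of threads at position $m$ of some word of readings, and let $D$ bound the span.

A thread from $i$ at $m$ ends in a live state, so it extends to a match. By Lemma IV.5, this match is realized by a timed word. Hence $d_{i+1}+\dots+d_m\le Dr$. Let $i_0\in[1,m]$ be the least index satisfying this inequality. Then $X$ depends only on the readings from $i_0$ to $m$. We may compute it with all regions present and delete the non-live ones at the end.

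In a region produced by $I$, each clock was last reset either at $t$ or at the current instant. So only $O(r)$ regions occur in $I$, and there are $2^{O(r)}$ possibilities for the set of regions after reading $i_0$.

Among the later readings, at most $Dr$ have $d>0$, and their tick counts sum to at most $Dr$. There are at most $2^{Dr}(3|\Sigma|)^{Dr}$ possibilities for this subsequence. The remaining readings form at most $Dr+1$ possibly empty *blocks* in which $d=0$ throughout.

It suffices to show that the number of possible effects of a block on sets of regions is bounded independently of $r$. The effect has two parts.

First, the block adds the last regions of the threads that start inside it. All counters of these regions are $0$, so the number of possible added sets is bounded independently of $r$.

Second, the block moves existing regions. Along a path through the block, each counter keeps its value until its clock is reset, and is $0$ afterwards. Define the *type* of a region by replacing each $e_x$ with the vector $(\mathrm{sgn}(e_x-\kappa r))_{\kappa\in[0,M]}$. The number of types is bounded independently of $r$.

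Two regions of the same type have representatives with the same current instant and the same fractional parts. By (1), these representatives admit the same transitions at the same instants throughout a block. So the action of the block is determined by the set of realizable tuples
$$(\text{initial type},\ \text{final location},\ \text{final order of fractional parts},\ \text{set of clocks reset}).$$
The number of such sets is also bounded independently of $r$.

The blocks therefore contribute $2^{O(r)}$ possibilities in total, which proves item 5. ∎

### E. Proof of Thm. V.2

**The pattern.** The TA $\mathcal A_c$ has clocks $x_1,\dots,x_c$. Its letters are $\mathtt o$, $\mathtt f$, $\mathtt{end}$, and $\mathtt{set}_\ell,\mathtt{ask}_\ell$ for $\ell\in[1,c]$. Its locations are $s_0,\dots,s_{2c}$ and an accepting location $s_{\mathrm f}$. The transitions are as follows.

- From $s_0$ to $s_{\mathrm f}$ on $\mathtt f$.
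- From $s_{\ell-1}$ to $s_\ell$ on $\mathtt{set}_\ell$, resetting $x_\ell$, for $\ell\in[1,c]$.
- Loops on $\mathtt o$ and $\mathtt f$ at $s_1,\dots,s_{c-1}$.
- For each $\lambda\subseteq C$, loops at $s_c$ on $\mathtt o$, $\mathtt f$ and every $\mathtt{set}_\ell$. The guard requires $x=1$ for $x\in\lambda$ and $x<1$ for $x\notin\lambda$. The clocks in $\lambda$ are reset.
- From $s_{c+\ell-1}$ to $s_{c+\ell}$ on $\mathtt{ask}_\ell$ with guard $x_\ell=1$, for $\ell\in[1,c]$.
- Loops on $\mathtt o$ at $s_{c+1},\dots,s_{2c}$.
- From $s_{2c}$ to $s_{\mathrm f}$ on $\mathtt{end}$.

In the floating convention, add an unguarded $\triangleleft$-transition from $s_{\mathrm f}$ to a new location, which becomes the only accepting one. The TA is deterministic. Every clock is reset before it is tested, so the two conventions give the same matches. A match is either a single $\mathtt f$, or runs from a $\mathtt{set}_1$ to the next $\mathtt{end}$.

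**The inputs.** Event $k$ always occurs at time $k/R$. A *round* consists of $R$ events, divided into $c$ groups of $b$. For $\zeta\in[1,b]^c$, the round $\mathrm{SET}(\zeta)$ has $\mathtt{set}_\ell$ at place $\zeta_\ell$ of group $\ell$, and $\mathtt o$ elsewhere. The round $\mathrm{ASK}(\zeta)$ is defined in the same way with $\mathtt{ask}_\ell$. An *idle* round is $\mathtt o^R$. A *history* is a sequence of SET rounds and idle rounds in which some letters $\mathtt o$ may be replaced by $\mathtt f$.

**Claim.** *Let $w$ be a history followed by $\mathrm{ASK}(\zeta)\,\mathtt{end}$. The matches ending at $\mathtt{end}$ start exactly at the $\mathtt{set}_1$ events of the rounds $\mathrm{SET}(\zeta)$. Moving timestamps by at most $\varepsilon$ creates no further such match.*

A run started in $\mathrm{SET}(\zeta)$ resets $x_\ell$ at place $\zeta_\ell$ of group $\ell$ in that round and in every later round of the history. It therefore passes all tests in $\mathrm{ASK}(\zeta)$ and accepts.

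Conversely, consider an accepting run started in $\mathrm{SET}(\zeta')$, with timestamps moved by at most $\varepsilon$. Since $2\varepsilon<1/R$, two events at distance exactly $1$ are exactly $R$ positions apart. So every later reset of $x_\ell$, and its final test, occurs at the same place of a round as its first reset. Hence $\zeta'=\zeta$, which proves the claim.

If two prefixes have the same length and lead to the same state, a common continuation gives the machine the same inputs. So all verdicts issued from that state onwards agree. We use this in each part below.

**Item 1.** On a word in $\{\mathtt o,\mathtt f\}^N$, the filter passes every $\mathtt f$, by soundness. It masks every $\mathtt o$, because no $\mathtt{set}_1$ precedes that event in a witness. The state after $N$ events determines all $N$ verdicts. So these $2^N$ words lead to distinct states.

Next, list the $U$ tuples in a fixed order. For $Z\subseteq[1,b]^c$, form the history of $U$ rounds whose round for $\zeta$ is $\mathrm{SET}(\zeta)$ if $\zeta\in Z$ and idle otherwise. Append $\mathrm{ASK}(\zeta)\,\mathtt{end}$. By the claim, soundness and precision, the last event is passed if and only if $\zeta\in Z$. So these $2^U$ histories lead to distinct states.

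**Item 2.** Consider histories of length $m=\lceil N/R\rceil R$ built as follows. Choose an injection from $[1,b]^c$ into the last $P$ rounds. Put $\mathrm{SET}(\zeta)$ in the round assigned to $\zeta$, and leave all other rounds idle. Then choose $\mathtt o$ or $\mathtt f$ freely at each of the last $N$ positions that carries no $\mathtt{set}$ letter.

Since $PR\le N-2R$, all $cU$ of the $\mathtt{set}$ letters lie among the last $N-2R$ positions. The number of histories is therefore
$$2^{N-cU}\,P(P-1)\cdots(P-U+1).$$
Suppose two of them lead to the same state.

First, end the input there. The state determines the verdicts on the last $N$ positions. No $\mathtt{set}_1$ occurs at or before the first of these positions. The others are decided after $\bot$ has been read, so a witness for them contains no $\mathtt{end}$. Hence exactly the letters $\mathtt f$ are passed, and the two histories have their letters $\mathtt f$ at the same positions.

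Second, continue with $\mathrm{ASK}(\zeta)\,\mathtt{end}$. A position $k$ in the last $P$ rounds of the history satisfies
$$k+N-1\ge m+2R\ge m+R+1,$$
so it is decided after $\mathtt{end}$ has been read. By the claim, the first passed position in these rounds that does not carry $\mathtt f$ is the $\mathtt{set}_1$ event of $\mathrm{SET}(\zeta)$. So the two injections agree on every $\zeta$, and the histories are equal.

**Item 3.** The TA $\mathcal A'$ accepts a single $\mathtt f$. It also accepts a letter $\mathtt{set}$ that resets $x$, followed by letters in $\{\mathtt{set},\mathtt o\}$ with $x<1$, followed by $\mathtt{ask}$ with $x=1$. Add $\triangleleft$ as before in the floating convention. This TA is deterministic and has span $1$.

The bound $2^N$ follows as in item 1. For the bound $2^R$, again put event $k$ at time $k/R$. Follow a word in $\{\mathtt{set},\mathtt o\}^R$ by $\mathtt o^{j-1}\mathtt{ask}$, where $j\in[1,R]$. If the $j$-th letter is $\mathtt{set}$, the last event is covered and must be passed. Otherwise it has no witness, since $2\varepsilon<1/R$, and must be masked. So these $2^R$ words lead to distinct states. ∎
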